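\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{booktabs}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbf{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{\texttt{DCB}}
\newcommand{\Round}{\textnormal{\textsc{Round}}}
\newcommand{\Reduce}{\textnormal{\textsc{Reduce}}}
\newcommand{\Epoch}{\textnormal{\textsc{Epoch}}}

\title{A Nearly Optimal Batched Algorithm for Contextual \\ Dueling Bandits without a Preference Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
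\maketitle

\begin{abstract}
We consider batched $K$-armed dueling bandits in which the best arm depends on a context, such as a search query. Without contexts, Agarwal, Ghuge and Nagarajan showed that the Condorcet condition lets a few adaptive rounds reduce the leading term of the regret from quadratic to linear in $K$. Their method estimates pairwise probabilities by repeating comparisons, which is impossible when no context occurs twice. We ask whether a few rounds still match sequential learning in that case, and we show that they do. Our only assumption on the preferences is that some policy in a given class $\Pi$ selects a Condorcet winner in every context. Over $T$ i.i.d.\ contexts, we obtain expected regret $\widetilde O(\sqrt{KT\log|\Pi|})$ in $O(\log^3K\,\log T)$ rounds. This regret is optimal up to logarithmic factors even among fully sequential algorithms. The number of rounds is independent of $\Pi$, and the algorithm runs in polynomial time given a classification oracle. The algorithm previously known to attain this regret updates after every comparison and enumerates $\Pi$, while the known batched algorithms have regret of order $(KT)^{2/3}\log^{1/3}|\Pi|$.
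\end{abstract}

\section{Introduction}

In a \emph{dueling bandit} problem, a learner repeatedly picks two of $K$ arms and sees which one wins a noisy comparison \cite{YBKJ12}. The standard application is web search, where users reveal which of two rankings they prefer. A large system cannot be retrained after each click, so one would like to learn in a small number of \emph{rounds}, or batches.

Agarwal, Ghuge and Nagarajan introduced this batched problem in \cite{AGN22a}. In \cite{AGN22b} they asked whether a few rounds can match the best sequential regret under the \emph{Condorcet condition}, which says only that one arm beats all the others. The difficulty lies in the dependence on $K$. Comparing all pairs needs little adaptivity but pays for $K^2$ pairs, whereas a sequential algorithm pays for $K$ arms. Their algorithm \texttt{C2B} uses $O(\log T)$ rounds and, suppressing gaps, has regret $O(K\log T+K^2\log^2K)$.

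This result concerns one fixed preference matrix. In the applications that call for batching, however, the better ranking depends on the query and the user. The object to be learned is then a \emph{policy}, a map from contexts to arms \cite{DHSSZ15}. A context may appear only once, and a single comparison is made in it. Unless we posit a model of how preferences vary with the context, no pairwise probability can be estimated, and batched elimination cannot get started. Such a model is a much stronger assumption than the Condorcet condition, which leaves the losing arms unconstrained. This leads to our question: \emph{if all we know is that a policy class contains the Condorcet winner, can a few rounds match the regret of the best sequential algorithm?} We prove that they can, up to logarithmic factors, for every finite policy class.

\subsection{Contributions}
\begin{itemize}
\item We give an algorithm, \alg, with regret $\widetilde O(\sqrt{KT\log|\Pi|})$ in $O(\log^3K\log T)$ rounds. The bound holds at every horizon and has no additive $K^2$ term. We also give a trade-off for fewer rounds.
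\item The algorithm accesses $\Pi$ only through a classification oracle. To our knowledge, no oracle-efficient $\sqrt T$ regret bound had been published for this setting, even with unlimited adaptivity.
\item The proof has two new ingredients. The first replaces the unknown preference matrix by a \emph{surrogate} that is reliable for one test on the winner's row. The second is a recursive reweighting of the arms that needs only such tests, and that tolerates surrogates which contradict each other from round to round.
\end{itemize}

\subsection{Preliminaries}

Let $[K]$ be the set of arms and $T$ the known horizon, with $2\le K\le T$. Let $\M$ be the set of skew-symmetric $K\times K$ matrices with entries in $[-1,1]$. Each context $x$ has an unknown matrix $M_x\in\M$. At step $t$, a context $x_t$ is drawn independently from an unknown distribution. The learner sees $x_t$, picks arms $(a_t,j_t)$, and observes the winner. Arm $a_t$ wins with probability $(1+M_{x_t}(a_t,j_t))/2$, independently of the past.

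The learner is given a finite class $\Pi$ of maps from contexts to $[K]$. We put $d=1+\ln|\Pi|$. The \emph{Condorcet condition} is that some $\pi^*\in\Pi$ satisfies
\[
\Delta_x(j):=M_x(\pi^*(x),j)\ \ge\ 0\qquad\text{for all $x$ and $j$.}
\]
Ties are allowed. We assume no transitivity, no lower bound on the gaps, and nothing but measurability about the map $x\mapsto M_x$. When $x$ is understood, we write $a^*=\pi^*(x)$ and $\Delta(j)=\Delta_x(j)$. The regret is
\[
R(T)=\sum_{t=1}^T\frac{\Delta_{x_t}(a_t)+\Delta_{x_t}(j_t)}2 .
\]
With a single context, this is the regret of \cite{AGN22b} up to a factor of two.

A \emph{classification oracle} takes contexts $x_1,\dots,x_n$ and vectors $h_1,\dots,h_n\in\mathbb R^K$, and returns a policy that maximizes $\sum_th_t(\pi(x_t))$. We count real arithmetic at unit cost. The notation $\widetilde O$ hides powers of $\log K$ and $\log T$.

\subsection{Batch Policies}

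At the start of a round, the algorithm fixes the number of steps in the round and a randomized rule that maps a context to a pair of arms. The rule is applied independently to each context of the round. The outcomes are revealed when the round ends. Our algorithm fixes the lengths of all rounds in advance.

\subsection{Results and Techniques}

Our main theorem has a parameter $q$ that trades rounds for regret.

\begin{theorem}\label{thm:main}
Let $q\in[2,T]$ and $B=540\,(5+\log_qK)^3\log_qT$. There is an algorithm that uses at most $B$ rounds and, under the Condorcet condition, satisfies
\[
\E[R(T)]=O\Big(q^7B^{5/2}\sqrt{KTd}\Big),
\]
where the implied constant is absolute. It performs $\mathrm{poly}(K,T)$ arithmetic operations and calls to a classification oracle.
\end{theorem}

Taking $q=2$, $q=2^{(\log_2K)^{3/4}}$ and $q=\max\{2,T^{\gamma/7}\}$ gives the following.

\begin{corollary}\label{cor:main}
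Under the Condorcet condition, one can achieve expected regret
\begin{enumerate}
\item[(i)] $\widetilde O(\sqrt{KTd})$ in $O(\log^3K\log T)$ rounds;
\item[(ii)] $\widetilde O(K^{1/2+o(1)}\sqrt{Td})$ in $O(\log T)$ rounds, where $o(1)\to0$ as $K\to\infty$;
\item[(iii)] $O_\gamma(T^\gamma\sqrt{KTd})$ in $O(\gamma^{-4})$ rounds, for every $\gamma\in(0,1]$.
\end{enumerate}
\end{corollary}

A standard argument shows that unlimited adaptivity improves on (i) by logarithmic factors at most.

\begin{theorem}\label{thm:lower}
For every integer $D\ge1$ and every $T\ge KD$, there is a class with $|\Pi|=K^D$ for which every fully sequential algorithm has expected regret at least $\frac1{16}\sqrt{KT\ln|\Pi|/\ln K}$ on some instance satisfying the Condorcet condition.
\end{theorem}

Table~\ref{tab} compares Corollary~\ref{cor:main} with earlier bounds. Our guarantee is a worst-case one. This is the natural benchmark for a general policy class, since even in ordinary contextual bandits a gap yields logarithmic regret only under further conditions on the class \cite{FRSX21}.

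\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Algorithm & Regret bound & Rounds & Computation\\
\midrule
Sparring Exp4.P \cite{DHSSZ15} & $\widetilde O(\sqrt{KTd})$ & $T$ & enumerates $\Pi$\\
Explore, then exploit \cite{DHSSZ15} & $\widetilde O((KT)^{2/3}d^{1/3})$ & $2$ & classification oracle\\
\texttt{MinMaxDB} \cite{SK22} & $O(\sqrt{KT\log|\mathcal F|})$ & $T$ & online regression oracle\\
\texttt{C2B} \cite{AGN22b}, policies as arms & has a $|\Pi|^2$ term & $O(\log T)$ & enumerates $\Pi$\\
\alg\ (this paper) & $\widetilde O(\sqrt{KTd})$ & $O(\log^3K\log T)$ & classification oracle\\
\bottomrule
\end{tabular}
\caption{The first three algorithms need no Condorcet winner and control stronger notions of regret. The third needs a known class $\mathcal F$ that contains the whole map $x\mapsto M_x$.}
\label{tab}
\end{table}

\paragraph{Technical Challenges.}
A batch of $n$ uniformly random pairs evaluates all pairs of policies to accuracy about $K\sqrt{d/n}$. The better accuracy $\sqrt{Kd/n}$ is available against an opponent that is fixed before the batch. Sequential algorithms exploit this by changing the opponent at every step, but we can change it only a few times.

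We therefore reason about arms, one context at a time. We show that a batch can be used to assign a matrix $\hM$ to every future context. This surrogate need not be close to $M_x$. Its one guarantee is that, on average over contexts, it does not understate a certain weighted sum of the \emph{winner's} row. The weights in this sum may depend on $\hM$ in any way specified in advance. We can thus make decisions by reading $\hM$, and choose the sum to express that these decisions are safe. Since only one row is involved, we pay for $K$ arms and not for $K^2$ pairs.

Two difficulties remain. First, a guarantee on average cannot justify eliminating an arm, because it will be wrong on some contexts. We lower the arm's weight $w(a)$ instead, and maintain $\E[1/w(a^*)]\le2$.

Second, exploration must itself have low regret. To show that a set $V$ of arms is good, we track the set $S$ of \emph{challengers}, the arms that might beat $V$ by a large margin. As $S$ shrinks, each challenger must be played more often, and the challengers may be bad arms. So we first treat $S$ recursively in the same way. The danger is that the recursion tree becomes too large. We avoid this because a small set $V$ is cheap to test, which lets us shrink its challenger set by a larger factor in each round. Deeper calls therefore finish faster, and the whole tree has $O(\log^3K)$ rounds.

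\paragraph{Comparison to \texttt{C2B}.}
From \cite{AGN22b} we take the idea of comparing a candidate with everything it has not yet dealt with, and the principle that a doubtful arm must keep a chance to recover. Our candidate is a weighted set of arms that depends on the context, and it need never settle on the winner. We use no confidence intervals. We also use the Condorcet condition in a different way. Since all gaps are nonnegative, a bound on the expected total gap of a random set remains true for every subset, including subsets chosen in later rounds. This allows us to combine guarantees from inconsistent surrogates.

\paragraph{Organization.}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:alg} presents the algorithm and proves Theorem~\ref{thm:main} from a lemma on surrogates, which is proved in Section~\ref{sec:surrogate}. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.

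\section{Related Work}\label{sec:related}

Yue et al.\ \cite{YBKJ12} analyzed $K$-armed dueling bandits under transitivity assumptions. Under the Condorcet condition alone, \cite{ZWMR14,KHKN15} obtained a leading term linear in $K$, and Saha and Gaillard \cite{SG22} removed the quadratic additive term. The related problem of identifying the winner is studied in \cite{MBJR24,STV26}. These works place no limit on adaptivity. Batched algorithms for ordinary bandits appear in \cite{PRCS16,GHRZ19}. For dueling bandits under the Condorcet condition, the batched bound of \cite{AGN22a} has a factor $K^2$, and that of \cite{AGN22b} has an additive $K^2$ term. Neither paper treats contexts.

Dud\'ik et al.\ \cite{DHSSZ15} introduced contextual dueling bandits with a policy class, and theirs is the closest model to ours. They measure regret against the best response in $\Pi$ to the learner's play. This quantity is at least our $R(T)$, so their bounds apply here. Saha and Krishnamurthy \cite{SK22} obtained an efficient $\sqrt T$ algorithm when the preferences are realizable by a known class. They left open whether this is possible without realizability. Theorem~\ref{thm:main} gives a positive answer for regret against a Condorcet policy. It does not address the stronger regret of \cite{DHSSZ15}.

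For contextual bandits with numerical rewards, Agarwal et al.\ \cite{AHKLLS14} obtain nearly optimal regret with a classification oracle and $O(\log T)$ updates. Our two invariants, low regret and a bounded inverse weight on the best action, are modeled on theirs. Their method estimates one value per policy, and \cite{SK22} gives evidence that such methods do not carry over to duels. A recent oracle-efficient algorithm handles adversarial numerical losses with i.i.d.\ contexts \cite{BH26}. It is fully sequential and uses auxiliary samples of contexts.

Our surrogates are in the spirit of multicalibration \cite{HKRR18} and outcome indistinguishability \cite{DKRRY21}, in which predictions must pass tests that depend on the predictions themselves. Minimax arguments and online-to-batch conversion are used for this purpose in \cite{GJNPR22}. Oracle-based constructions appear in \cite{GJRR24,GMS25,FP26}. We need a one-sided version for partial feedback whose error depends only on the variance at $\pi^*$. Its proof combines this approach with the relaxation method \cite{RSS12}, an offset Rademacher bound \cite{LRS15}, online gradient ascent \cite{Zin03}, and an exchangeability argument in the style of \cite{HLW94}.

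\section{The Batched Algorithm}\label{sec:alg}

We call our algorithm \textsc{Discounting and Clearing in Batches} (\alg). It is a program that is run separately for each context. Its variables are weights $w\in(0,1]^K$, a default arm $b$, and some auxiliary arms and sets of arms. The context and the current values of all variables form the \emph{state} $\sigma$. The loop bounds and numerical parameters are the same for all contexts and do not depend on the data.

Each call to the procedure \Round\ corresponds to one batch. When a context arrives during batch $r$, we run the program on it from the beginning, with fresh randomness. The first $r-1$ calls to \Round\ update its state using the stored data of the earlier batches. The $r$th call selects the pair to compare, and we store the state and the outcome. Given the earlier batches, the states within a batch are therefore i.i.d.

We first describe how stored data are used.

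\begin{definition}[Test]
A \emph{test} consists of the following functions of the state, defined for $a\ne j$:
\begin{itemize}
\item sampling probabilities $p(a,j)=p(j,a)\ge0$ with $\sum_{a<j}p(a,j)\le1$;
\item an envelope $\bar c(a,j)\ge0$ that vanishes when $p(a,j)=0$;
\item for each $\hM\in\M$, coefficients $c_{\hM}(a,j)\in[0,\bar c(a,j)]$.
\end{itemize}
Its \emph{variance} at arm $a$ is $v(a)=\sum_{j\neq a}\bar c(a,j)^2/p(a,j)$, with $0/0=0$. A \emph{record drawn under $M\in\M$} equals ``$a\succ j$'' with probability $p(a,j)(1+M(a,j))/2$ for each ordered pair $a\ne j$, and equals $\bot$ otherwise.
\end{definition}

\begin{lemma}[Surrogates]\label{lem:surrogate}
Fix a test and a distribution of states. Suppose we have $n$ independent states, each with a record drawn under the true matrix of its context. Then there is a randomized procedure that assigns to a fresh state a matrix $\hM\in\M$ such that
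\[
\E\sum_{j\ne a^*}c_{\hM}(a^*,j)\big(\Delta(j)-\hM(a^*,j)\big)\ \le\ 3\,\E[v(a^*)]+\frac dn .
\]
The expectation is over the data, the fresh state and the procedure. The procedure uses $\mathrm{poly}(K,n)$ arithmetic operations, oracle calls and evaluations of the test.
\end{lemma}

If $q^{14}>T$, then the bound in Theorem~\ref{thm:main} exceeds $T$ and there is nothing to prove. So assume $q^{14}\le T$, and set
\[
\Lambda=20B,\qquad \eps_*=B^{5/2}q^{-7}\sqrt{Kd/T}\ \ge\ 1/T .
\]
The algorithm runs in epochs. Each epoch has an accuracy $\eps\in(0,1]$ and a step $L\ge2$, and we put $H=KL^5$.

A call $\Round(V,S,\kappa,i,k)$ takes a candidate set $V$, a challenger set $S$, a number $\kappa\ge L$ and integers $i,k\ge0$. The two sets may overlap. The call uses the parameters
\begin{equation}\label{eq:params}
\begin{gathered}
\phi=\kappa^{(11+i)/6},\qquad N_V=H\kappa^{-5-i},\qquad N_S=H\phi^{-k},\\
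\tau=\frac{K\eps\kappa^{-i-1}}{\Lambda},\qquad
\theta=\frac{\tau N_S}{\phi N_V},\qquad
n=\left\lceil\frac{dN_V^2}{\tau^2}\big(N_S+\kappa^2\phi^2\Lambda^2N_V\big)\right\rceil .
\end{gathered}
\end{equation}
We will see that $|V|\le N_V$ and $|S|\le N_S$. Let $s=1/\max_aw(a)\ge1$, and note that
\begin{equation}\label{eq:s}
s\,w(j)\le1,\qquad s\,w(a)w(j)\le\min\{w(a),w(j)\}\le 1 .
\end{equation}
The call does the following.
\begin{enumerate}
\item \emph{Compare.} The batch has $n$ steps. For a context in this batch, compare each $(a,j)\in S\times V$ with probability $s\,w(a)w(j)/(N_SN_V)$. With the remaining probability, play $(b,b)$. Comparing an arm with itself gives the record $\bot$.
\item \emph{Discount and clear.} For a context in a later batch, obtain $\hM$ from Lemma~\ref{lem:surrogate}, using the test below. Put $W(a,j)=s\,w(a)w(j)\max\{\hM(a,j),0\}$ and
\[
J=\Big\{j\in V:\sum_{a\in S}W(a,j)>\theta\Big\},\qquad
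C=\Big\{a\in S:\sum_{j\in V\setminus J}W(a,j)\le\tau\Big\}.
\]
The arms in $J$ are \emph{discounted}: their weights are divided by $2\kappa$. The challengers in $C$ are \emph{cleared}. Return $(V\setminus J,\ S\setminus C)$.
\end{enumerate}
The test is defined with the weights before discounting:
\begin{align}
p(a,j)&=\frac{s\,w(a)w(j)}{N_SN_V}\Big[\ind{a\in S,j\in V}+\ind{a\in V,j\in S}\Big],\notag\\
\bar c(a,j)&=\frac dn\,s\,w(j)\Big[\frac1\tau\ind{a\in S,j\in V}+\frac{\kappa\Lambda}\theta\ind{a\in V,j\in S}\Big],\label{eq:test}\\
c_{\hM}(a,j)&=\frac dn\,s\,w(j)\Big[\frac1\tau\ind{a\in C,j\in V\setminus J}+\frac{\kappa\Lambda}\theta\ind{a\in J,j\in S,\hM(a,j)<0}\Big].\notag
\end{align}
Here $J$ and $C$ are regarded as functions of $\hM$. The records from step 1 have exactly the sampling probabilities $p$.

Algorithm~\ref{alg:dcb} gives the rest of the program. The purpose of $\Reduce(V,\kappa,i)$ is to divide our bound on the expected weighted gap of $V$ by $\kappa$. An epoch does this for the set of all arms. It also finds a better default arm, by searching the arms in decreasing order of weight.

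\begin{algorithm}[t]
\caption{\alg. The variables $w$ and $b$ are global. Sets are local and are passed by value.}
\label{alg:dcb}
\begin{algorithmic}[1]
\State $w\gets(1,\dots,1)$;\quad $b\gets1$;\quad $\eps\gets1$;\quad $L\gets(\eps/\eps_*)^{1/11}$
\While{$L\ge q$}
  \State $\Epoch(L,\eps)$;\quad $\eps\gets\eps/L$;\quad $L\gets(\eps/\eps_*)^{1/11}$
\EndWhile
\State play $(b,b)$ in one final round, until the horizon
\Statex
\Procedure{Epoch}{$L,\eps$}
  \State $b'\gets$ undefined
  \For{$m=0,\dots,\lceil\log_L(1/\eps)\rceil$} \Comment{pass $m$}
    \State $V\gets[K]$ if $b'$ is undefined, and $V\gets\emptyset$ otherwise
    \For{$i=0,\dots,\lfloor\log_LK\rfloor$}
      \State $V\gets\Reduce(V,L,i)$
      \State $V\gets\{j\in V:w(j)>L^{-m-1}\}$\label{line:filter}
      \If{$|V|>KL^{-i-1}$}\label{line:size}
        \State $b'\gets$ a uniformly random element of $V$;\quad $V\gets\emptyset$
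      \EndIf
    \EndFor
  \EndFor
  \State $b\gets b'$ if $b'$ is defined, and $b\gets1$ otherwise
\EndProcedure
\Statex
\Procedure{Reduce}{$V,\kappa,i$}
  \State $\phi\gets\kappa^{(11+i)/6}$;\quad $S\gets[K]$
  \For{$k=0,\dots,\lfloor\log_\phi H\rfloor$}
    \If{$k\ge5$}
      \State call $\Reduce(S,\phi,k-5)$ and ignore its output \Comment{changes $w$, not $S$}
    \EndIf
    \State $(V,S)\gets\Round(V,S,\kappa,i,k)$\label{line:own}
  \EndFor
  \State \Return $V$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The algorithm stops after $T$ steps, wherever it is in the program. Since every step has nonnegative regret, we may bound the regret as though all epochs were completed.

\paragraph{Overview of the Analysis.}
We follow one fresh context, independent of the data, through the program. Expectations are over this context, its random choices and the data. At any point in the program, for a possibly random set $U$ of arms, define
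\[
\rho(U)=\E\sum_{j\in U}w(j)\Delta(j),\qquad Z=\E\big[1/w(a^*)\big].
\]
Weights never increase and gaps are nonnegative. Hence \emph{$\rho(U)$ cannot increase as the program advances or when $U$ is replaced by a subset}. Also, $s$ never decreases.

We first prove deterministic bounds on the sizes of the sets and the number of rounds. Next we show that $Z\le2$ throughout, and that the remaining candidates are good when $a^*$ is cleared. Every arm is eventually cleared, so \Reduce\ lowers $\rho$ as intended. Finally, the bounds on $\rho$ control the regret of each round.

\subsection{The Analysis}

The \emph{own rounds} of a call to \Reduce\ are those it runs in line~\ref{line:own}, excluding the rounds inside its recursive calls.

\begin{lemma}\label{lem:sizes}
Whatever the surrogates are, every call $\Reduce(V,\kappa,i)$ has $\kappa\ge L$ and $\kappa^{5+i}\le H$. Each of its own rounds starts with $|V|\le N_V$ and $|S|\le N_S$. When the call ends, $S=\emptyset$.
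\end{lemma}
\begin{proof}
A call made by \Epoch\ has $\kappa=L$ and $L^i\le K$. It has $|V|\le KL^{-i}=N_V$, trivially for $i=0$ and by line~\ref{line:size} for $i>0$.

Now consider any call that starts with $\kappa\ge L$ and $|V|\le N_V$. The set $V$ only shrinks, and initially $|S|=K\le H$. In each own round, the definitions of $C$ and $J$ give
\[
\tau\,|S\setminus C|\ \le\ \sum_{a\in S}\sum_{j\in V\setminus J}W(a,j)\ \le\ \theta N_V=\tau N_S/\phi .
\]
So iteration $k$ starts with $|S|\le H\phi^{-k}$, and $|S|<1$ after the last iteration. The recursive call in iteration $k$ has parameters $\kappa'=\phi\ge L$ and $i'=k-5$. Thus $(\kappa')^{5+i'}=\phi^k\le H$, and its input has at most $H(\kappa')^{-5-i'}$ arms. The lemma follows by induction on the depth.
\end{proof}

\begin{lemma}\label{lem:rounds}
The algorithm uses at most $B$ rounds.
\end{lemma}
\begin{proof}
By convexity,
\begin{equation}\label{eq:series}
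\sum_{u\ge11}\Big(\frac6u\Big)^3\le216\int_{10.5}^\infty\frac{du}{u^3}=\frac{216}{220.5}<\frac{49}{50}.
\end{equation}
For a call $\Reduce(V,\kappa,i)$, let $\lambda=\log_\phi H$. Lemma~\ref{lem:sizes} gives $\lambda\ge6(5+i)/(11+i)>2$. The recursive call in iteration $k\ge5$ has the value $6\lambda/(k+6)\le6\lambda/11$, so the recursion is finite. We claim that the call uses at most $50\lambda^3$ rounds in all. By induction and \eqref{eq:series}, it uses at most
\[
\lambda+1+\sum_{k\ge5}50\Big(\frac{6\lambda}{k+6}\Big)^3\le\lambda^3+49\lambda^3,
\]
as claimed. The calls in one pass of an epoch have $\lambda=6\log_LH/(11+i)$. By \eqref{eq:series} again, a pass uses at most $49(\log_LH)^3\le49(5+\log_qK)^3$ rounds.

Since $\eps=\eps_*L^{11}$, the number of passes in an epoch is at most $\log_L(1/\eps_*)-11+2\le\log_LT$. From one epoch to the next, $L$ becomes $L^{10/11}$, and the last epoch has $L\ge q$. Summing a geometric series, there are at most $11\log_qT$ passes in total. Together with the final round, this gives at most $539(5+\log_qK)^3\log_qT+1\le B$ rounds.
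\end{proof}

The next lemma is the only place where we use Lemma~\ref{lem:surrogate}.

\begin{lemma}\label{lem:round}
We have $Z\le2$ throughout the program. Moreover, in every call to \Round, with $s$ and $w$ taken at the start of the call,
\[
\E\Big[\ind{a^*\in C}\ s\sum_{j\in V\setminus J}w(j)\Delta(j)\Big]\le10\tau .
\]
\end{lemma}
\begin{proof}
Consider the test \eqref{eq:test}. We use $(c_1+c_2)^2/(p_1+p_2)\le c_1^2/p_1+c_2^2/p_2$, then \eqref{eq:s} and Lemma~\ref{lem:sizes}, and then \eqref{eq:params}:
\[
v(a)\le\frac{d^2}{n^2}\cdot\frac{N_SN_V}{w(a)}\Big(\frac{N_V}{\tau^2}+\frac{\kappa^2\Lambda^2N_S}{\theta^2}\Big)
=\frac{d^2}{n^2w(a)}\cdot\frac{N_V^2}{\tau^2}\big(N_S+\kappa^2\phi^2\Lambda^2N_V\big)\le\frac d{n\,w(a)} .
\]
If $a\in C$, then $\sum_{j\in V\setminus J}s\,w(j)\hM(a,j)\le\tau/w(a)$. If $a\in J$, then skew-symmetry gives
\[
\sum_{j\in S:\ \hM(a,j)<0}s\,w(j)\hM(a,j)=-\frac1{w(a)}\sum_{j\in S}W(j,a)<-\frac\theta{w(a)} .
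\]
Therefore, for every arm $a$,
\[
\sum_{j\ne a}c_{\hM}(a,j)\hM(a,j)\le\frac d{n\,w(a)}\big(1-\kappa\Lambda\ind{a\in J}\big).
\]

Apply Lemma~\ref{lem:surrogate} conditionally on the earlier batches, take expectations, and multiply by $n/d$. Since $\Delta\ge0$, we may drop the second term of $c_{\hM}$ from the sum $\sum_jc_{\hM}(a^*,j)\Delta(j)$. With $Z\ge1$ taken at the start of the round, we obtain
\begin{equation}\label{eq:key}
\frac1\tau\,\E\Big[\ind{a^*\in C}\ s\sum_{j\in V\setminus J}w(j)\Delta(j)\Big]
+\kappa\Lambda\,\E\Big[\frac{\ind{a^*\in J}}{w(a^*)}\Big]\ \le\ 4Z+1\ \le\ 5Z .
\end{equation}
Both terms on the left are nonnegative. The bound on the second shows that discounting increases $Z$ by at most $2\kappa\cdot5Z/(\kappa\Lambda)=Z/(2B)$. Initially $Z=1$, so Lemma~\ref{lem:rounds} gives $Z\le(1+\frac1{2B})^B<2$ at all times. The bound on the first term now proves the remaining claim.
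\end{proof}

\subsubsection{Reducing the Weighted Gaps}

\begin{definition}
A call $\Reduce(V,\kappa,i)$ is \emph{admissible} if it starts with $\rho([K])\le K\eps$ and $\rho(V)\le K\eps\kappa^{-i}$.
\end{definition}

\begin{lemma}\label{lem:reduce}
Consider an admissible call $\Reduce(V^{\rm in},\kappa,i)$ with output $V^{\rm out}$ and $r$ own rounds. Let $s^{\rm in}$ be the value of $s$ at its start.
\begin{enumerate}
\item[(a)] At the end of the call, $\E\big[s^{\rm in}\sum_{j\in V^{\rm out}}w(j)\Delta(j)\big]\le\frac r{2B}\,K\eps\kappa^{-i-1}$.
\item[(b)] At the end of the call, $\rho(V^{\rm in})\le K\eps\kappa^{-i-1}$.
\item[(c)] Its recursive calls are admissible, and its own round $k$ starts with
\[
\rho(V)\le K\eps\kappa^{-i},\qquad \rho(S)\le K\eps\min\{1,\phi^{4-k}\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The set $S$ starts as $[K]$ and ends empty, so $a^*$ is cleared in exactly one own round. In that round $V\setminus J\supseteq V^{\rm out}$, $s\ge s^{\rm in}$, and the weights are at least their final values. Since $\Delta\ge0$, the random variable in (a) is at most the sum, over the own rounds, of the random variables in Lemma~\ref{lem:round}. Its expectation is thus at most $10r\tau=\frac r{2B}K\eps\kappa^{-i-1}$.

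(b) Since $s^{\rm in}\ge1$ and $r\le B$, part (a) gives $\rho(V^{\rm out})\le\frac12K\eps\kappa^{-i-1}$. Every arm of $V^{\rm in}\setminus V^{\rm out}$ has had its weight divided by at least $2\kappa$. By admissibility, these arms contribute at most $K\eps\kappa^{-i}/(2\kappa)$.

(c) The bound on $\rho(V)$, and the bound on $\rho(S)$ for $k\le4$, follow from admissibility and monotonicity. Let $k\ge5$, and assume the bound for round $k-1$. Then iteration $k$ starts with $\rho(S)\le K\eps\phi^{-(k-5)}$, so $\Reduce(S,\phi,k-5)$ is admissible. Part (b), applied to that call, gives $\rho(S)\le K\eps\phi^{4-k}$.
\end{proof}

\begin{lemma}\label{lem:epoch}
Suppose that $\Epoch(L,\eps)$ starts with $\rho([K])\le K\eps$. Then all calls to \Reduce\ during the epoch are admissible. The epoch ends with $\rho([K])\le K\eps/L$ and $\E[\Delta(b)]\le L\eps$.
\end{lemma}
\begin{proof}
In each pass, the call with $i=0$ is admissible. The input of call $i+1$ is a subset of the input of call $i$, so it is admissible by Lemma~\ref{lem:reduce}(b). Lemma~\ref{lem:reduce}(c) covers all deeper calls. The first call of the epoch has input $[K]$ in every context, so it already achieves $\rho([K])\le K\eps/L$.

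We claim that if $b'$ is undefined after $m$ complete passes, then $\max_aw(a)\le L^{-m}$. This holds for $m=0$. Suppose it holds for $m$, and that $b'$ is still undefined at the end of pass $m$. Then the pass ends with $|V|\le KL^{-\lfloor\log_LK\rfloor-1}<1$, so every arm has left $V$. An arm leaves either by having its weight divided by $2L$ or in line~\ref{line:filter}. In both cases its weight is at most $L^{-m-1}$. This proves the claim.

Suppose that $b'$ is chosen after call $i$ of pass $m$, and use the notation of Lemma~\ref{lem:reduce} for that call. By the claim, $s^{\rm in}\ge L^m$. The arm $b'$ is uniform on a subset of $V^{\rm out}$ with more than $KL^{-i-1}$ elements, each of which satisfies $L\,s^{\rm in}w(j)\ge1$. Hence
\[
\E\big[\Delta(b')\ind{b'\text{ is chosen at }(m,i)}\big]\le\frac{L^{i+2}}K\,\E\Big[s^{\rm in}\sum_{j\in V^{\rm out}}w(j)\Delta(j)\Big]\le\frac r{2B}\,L\eps .
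\]
Different calls have different own rounds, so the sum over $(m,i)$ is at most $L\eps/2$.

If $b'$ is never chosen, the claim gives $w(a^*)\le\eps/L$ at the end of the epoch. By Markov's inequality and $Z\le2$, this has probability at most $2\eps/L\le L\eps/2$. Since $\Delta\le1$, the lemma follows.
\end{proof}

Let $(L_e,\eps_e)$ be the values of $(L,\eps)$ after $e-1$ epochs. Then
\[
\eps_1=1,\qquad \eps_e=\eps_*L_e^{11},\qquad \eps_{e+1}=\eps_e/L_e,\qquad L_{e+1}=L_e^{10/11},
\]
and so $L_e\eps_e=L_{e+1}^{11/5}\eps_{e+1}$. By Lemma~\ref{lem:epoch} and induction, every epoch $e$ starts with
\begin{equation}\label{eq:inv}
\rho([K])\le K\eps_e,\qquad \E[\Delta(b)]\le L_e^{11/5}\eps_e .
\end{equation}
For $e=1$ both bounds are trivial. If the last epoch is $e-1\ge1$, then \eqref{eq:inv} also holds at the start of the final round.

\subsubsection{Expected Regret Bound}

\begin{lemma}\label{lem:cost}
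Each call to \Round\ incurs expected regret at most $5\Lambda^4Kd/\eps_*$.
\end{lemma}
\begin{proof}
Put $\psi=\min\{\kappa^8\phi^k,\phi^4\}$. From \eqref{eq:params} we have $N_V/\tau=L^5\Lambda/(\kappa^4\eps)$ and $\kappa^{11+i}=\phi^6$. Hence
\[
n\le1+\frac{KdL^{15}\Lambda^2}{\eps^2}\Big(\kappa^{-8}\phi^{-k}+\Lambda^2\phi^2\kappa^{-11-i}\Big)\le1+\frac{2KdL^{15}\Lambda^4}{\eps^2\psi}.
\]

Each step of the batch has a state distributed as that of the fresh context at this point in the program. By \eqref{eq:s} and Lemma~\ref{lem:sizes}, the expected regret of one step is at most
\[
\frac{\rho(S)}{2N_S}+\frac{\rho(V)}{2N_V}+\E[\Delta(b)]
\ \le\ \frac\eps{L^5}\Big(\frac{\min\{\phi^k,\phi^4\}}2+\frac{\kappa^5}2+L^{36/5}\Big)\ \le\ \frac{2\eps\psi}{L^5}.
\]
The first inequality uses Lemma~\ref{lem:reduce}(c) and \eqref{eq:inv}; the default $b$ does not change before the end of the epoch. The second uses $\psi\ge\min\{\phi^k,\phi^4\}$ and $\psi\ge\kappa^{22/3}\ge L^{22/3}$.

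The regret of a step is also at most $1$. So the regret of the batch is at most
\[
1+\frac{4\Lambda^4KdL^{10}}\eps\le\frac{5\Lambda^4KdL^{10}}\eps\le\frac{5\Lambda^4Kd}{\eps_*},
\]
where we used $\eps\le1$ and $\eps=\eps_*L^{11}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:rounds} bounds the number of rounds. Let $e$ be the first index with $L_e<q$. If $e>1$, then \eqref{eq:inv} shows that each step of the final round has expected regret at most $L_e^{11/5+11}\eps_*\le q^{14}\eps_*$. If $e=1$, the same bound holds because $1=\eps_*L_1^{11}\le q^{14}\eps_*$. With Lemma~\ref{lem:cost}, we get
\[
\E[R(T)]\le\frac{5\cdot20^4B^5Kd}{\eps_*}+Tq^{14}\eps_*=O\Big(q^7B^{5/2}\sqrt{KTd}\Big).
\]

Processing a context requires one run of the procedure in Lemma~\ref{lem:surrogate} for each completed batch. There are at most $T$ such batches, each with at most $T$ steps. The states in those batches are stored, so they are not recomputed. The test \eqref{eq:test} can be evaluated in $O(K^2)$ operations. Hence the total computation is polynomial in $K$ and $T$.
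\end{proof}

\section{Constructing the Surrogates}\label{sec:surrogate}

We now prove Lemma~\ref{lem:surrogate}. We go through the stored states in order and choose a surrogate for each one before reading its record. A potential function shows that these surrogates pass the test on average. A fresh state is then handled by inserting it at a random position in the sequence.

\begin{proof}[Proof of Lemma~\ref{lem:surrogate}]
An entry with $\bar c(a^*,j)>p(a^*,j)$ contributes at most $2\bar c(a^*,j)\le2\bar c(a^*,j)^2/p(a^*,j)$ to the left side, whatever $\hM$ is. This is covered by its share of $3v(a^*)$. We may therefore set $\bar c$ and $c_{\hM}$ to zero on all entries with $\bar c>p$, and assume from now on that $\bar c\le p$.

\paragraph{Score vectors.}
Fix a state. For coefficients $0\le c\le\bar c$ and a record $u$, define $y(c,u)\in[-1,1]^K$ by
\[
y(c,\bot)=0,\qquad y(c,a\succ j)=\frac{c(a,j)\,\mathbf e_a-c(j,a)\,\mathbf e_j}{p(a,j)},
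\]
where $\mathbf e_a$ is the $a$th unit vector. If $u$ is drawn under $M$, then coordinate $a$ of $y(c,u)$ has mean $\sum_{j\ne a}c(a,j)M(a,j)$. Put
\[
g(\hM,u)=y(c_{\hM},u)-\E_{u'\sim\hM}\,y(c_{\hM},u'),\qquad z=2\,y(\bar c,u^0),
\]
where $u^0$ is a record drawn under the zero matrix. The learner can sample $z$ itself. Since $\cosh(2\alpha)\le1+3\alpha^2$ for $|\alpha|\le1$,
\begin{equation}\label{eq:mgf}
\E\,e^{z(a)}=1+\sum_{j\ne a}p(a,j)\Big(\cosh\frac{2\bar c(a,j)}{p(a,j)}-1\Big)\le e^{3v(a)} .
\end{equation}

Let $f(h)=\max_a\{F(a)+h(a)\}$, where $F(a)\in\mathbb R\cup\{-\infty\}$ and some $F(a)$ is finite. We claim that for every $\hM\in\M$,
\begin{equation}\label{eq:sym}
\E_{u\sim\hM}\,f\big(g(\hM,u)\big)\le\E f(z).
\end{equation}
Let $y,y'$ be independent copies of $y(c_{\hM},u)$ with $u\sim\hM$, and let $\xi$ be an independent uniform sign. By convexity and symmetry,
\[
\E f(y-\E y)\le\E f(y-y')=\E f\big(\xi(y-y')\big)\le\E f(2\xi y).
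\]
Condition on the unordered pair in $u$, and note that
\[
\tfrac12\big(f(h)+f(-h)\big)=\tfrac12\max_{a,a'}\big\{F(a)+F(a')+|h(a)-h(a')|\big\}.
\]
The vector $h=2y$ has at most two nonzero coordinates, and they have opposite signs. Raising $c_{\hM}$ to $\bar c$ therefore cannot decrease any difference $|h(a)-h(a')|$. After this change, $2\xi y$ has the distribution of $z$. This proves \eqref{eq:sym}.

\paragraph{The potential.}
Condition on the stored states $\sigma_1,\dots,\sigma_n$, with contexts $x_1,\dots,x_n$. Let $u_1,\dots,u_n$ be their records. A subscript $t$ on $p$, $v$, $g$ or $z$ refers to the state $\sigma_t$. We choose $\hM_1,\hM_2,\dots$ in order, and write $h_t=g_t(\hM_t,u_t)$. Given $h_1,\dots,h_{t-1}$, define
\[
f_t(h)=\E_z\max_{\pi\in\Pi}\Big\{\sum_{r<t}h_r(\pi(x_r))+h(\pi(x_t))+\sum_{r>t}z_r(\pi(x_r))-3\sum_{r=1}^nv_r(\pi(x_r))\Big\},
\]
where the expectation is over fresh independent vectors $z_{t+1},\dots,z_n$. This is an average of functions of the form in \eqref{eq:sym}. So if we put $\Gamma_t(\hM,M)=\E_{u\sim M}f_t(g_t(\hM,u))$, then
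\begin{equation}\label{eq:diag}
\Gamma_t(\hM,\hM)\le\E_{z_t}f_t(z_t)\qquad\text{for all }\hM\in\M .
\end{equation}

\paragraph{Choosing $\hM_t$.}
Identify $\M$ with the cube $[-1,1]^{\binom K2}$, with coordinates $M(a,j)$ for $a<j$. The function $\Gamma_t(\hM,\cdot)$ is affine. Its gradient has coordinates
\[
\frac{p_t(a,j)}2\Big(f_t\big(g_t(\hM,a\succ j)\big)-f_t\big(g_t(\hM,j\succ a)\big)\Big),
\]
understood as zero when $p_t(a,j)=0$. Replace the expectation in $f_t$ by one draw of $z_{t+1},\dots,z_n$, the same in both terms. This gives an unbiased estimate of the gradient from at most $K^2$ oracle calls. The two arguments differ by at most $2$ in each coordinate. So coordinate $(a,j)$ of the estimate is at most $p_t(a,j)$ in absolute value, and the estimate has Euclidean norm at most $1$.

Let $N=K^2n^2$ and $A_1=0$. For $l=1,\dots,N$, let $G_l$ be a fresh estimate of the gradient of $\Gamma_t(A_l,\cdot)$, and let $A_{l+1}$ be the projection of $A_l+G_l/n$ onto the cube. For every $M\in\M$,
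\[
\|A_{l+1}-M\|^2\le\|A_l-M\|^2-\frac2n\langle G_l,M-A_l\rangle+\frac1{n^2}.
\]
Summing over $l$ gives $\sum_l\langle G_l,M-A_l\rangle\le\frac{nK^2}2+\frac N{2n}=\frac Nn$. Take $M=M_{x_t}$. Given $A_l$, the $l$th term has mean $\Gamma_t(A_l,M_{x_t})-\Gamma_t(A_l,A_l)$.

We let $\hM_t=A_l$ for a uniformly random $l\le N$. This choice uses the states and $u_1,\dots,u_{t-1}$, but not $u_t$. By \eqref{eq:diag}, conditionally on the first $t-1$ steps,
\begin{equation}\label{eq:step}
\E f_t(h_t)=\E\,\Gamma_t(\hM_t,M_{x_t})\le\E_{z_t}f_t(z_t)+\frac1n .
\end{equation}

\paragraph{Summing over the batch.}
By definition, $f_t(h_t)=\E_{z_{t+1}}f_{t+1}(z_{t+1})$ for $t<n$. By Jensen's inequality and \eqref{eq:mgf},
\begin{equation}\label{eq:union}
\E f_1(z_1)\le\ln\sum_{\pi\in\Pi}\prod_{r=1}^n\E\exp\big(z_r(\pi(x_r))-3v_r(\pi(x_r))\big)\le\ln|\Pi| .
\end{equation}
Chaining \eqref{eq:step} gives $\E f_n(h_n)\le\ln|\Pi|+1=d$. We bound the maximum in $f_n$ from below by its value at $\pi^*$, and remove the conditioning on the states:
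\begin{equation}\label{eq:avg}
\frac1n\sum_{t=1}^n\E\big[h_t(\pi^*(x_t))-3v_t(\pi^*(x_t))\big]\le\frac dn .
\end{equation}
Given $\sigma_t$ and $\hM_t$, the mean of $h_t(\pi^*(x_t))$ is exactly the sum on the left side of the lemma, evaluated at $(\sigma_t,\hM_t)$.

\paragraph{A fresh state.}
Given a fresh state $\sigma$, draw $t$ uniformly from $\{1,\dots,n\}$ and replace $\sigma_t$ by $\sigma$. Run steps $1,\dots,t$ above with fresh randomness, and output $\hM=\hM_t$. These steps use only the states and the records $u_1,\dots,u_{t-1}$. The replacement does not change the joint distribution of these inputs. So, given $t$, the pair $(\sigma,\hM)$ is distributed as $(\sigma_t,\hM_t)$ in \eqref{eq:avg}. This proves the inequality of the lemma. The procedure takes at most $nN$ gradient steps, so its cost is polynomial in $K$ and $n$.
\end{proof}

\paragraph{Remark.}
The size of $\Pi$ enters only in \eqref{eq:union}, where it suffices to sum over the distinct restrictions of $\Pi$ to $x_1,\dots,x_n$. The lemma is needed only for completed batches, which have $n\le T$. So Theorem~\ref{thm:main} also holds for infinite classes, with $|\Pi|$ replaced by a known bound on the number of restrictions to $T$ contexts. For a class of Natarajan dimension $D$, this number is at most $(TK^2)^D$ \cite{Nat89}, and the regret in Corollary~\ref{cor:main}(i) becomes $\widetilde O(\sqrt{KTD})$.

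\section{Conclusion}\label{sec:conclusion}

We showed that a polylogarithmic number of rounds suffices for nearly optimal regret in contextual dueling bandits, whenever the policy class contains the Condorcet winner. The learner needs no model of the preferences and no repeated contexts, and it uses the class only through a classification oracle.

We have not optimized the logarithmic factors or the running time, and we do not claim that $O(\log^3K\log T)$ is the least possible number of rounds. Determining that number is one open problem. Another is to obtain gap-dependent bounds for classes with a small disagreement coefficient, which would give a contextual version of the logarithmic regret in \cite{AGN22b}. A third is to allow a policy that is only approximately a Condorcet winner.

\appendix

\section{The Lower Bound}\label{app:lower}

We apply the usual change-of-measure argument for bandits \cite{ACFS02} to each context.

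\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the context be uniform on $[D]$, let $\Pi$ consist of all maps from $[D]$ to $[K]$, and draw $\pi^*$ uniformly from $\Pi$. Put $\delta=\frac14\sqrt{KD/T}\le\frac14$. In context $x$, let $M_x(\pi^*(x),j)=\delta$ for all $j\ne\pi^*(x)$, and let all other pairs be tied.

Fix a context $x$ and the values of $\pi^*$ elsewhere. Let $\pr_a$ be the law of the history when $\pi^*(x)=a$, and let $\pr_0$ be its law when $M_x=0$. Let $n_a$ count the comparisons in context $x$ between $a$ and another arm. The chain rule gives
\[
\mathrm{KL}(\pr_0\|\pr_a)=-\tfrac12\ln(1-\delta^2)\,\E_0[n_a]\le\delta^2\,\E_0[n_a].
\]
Since $\sum_a\E_0[n_a]\le2T/D$, the average of these divergences over $a$ is at most $1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Fix a step $t$, condition on $x_t=x$, and select one of the learner's two arms at random. The probability under $\pr_a$ that this arm is $a$, averaged over $a$, is at most $1/K+1/4\le3/4$. Each step thus has expected regret at least $\delta/4$ under the random choice of $\pi^*$. So some $\pi^*$ has $\E[R(T)]\ge T\delta/4=\frac1{16}\sqrt{KDT}$, and $D=\ln|\Pi|/\ln K$.
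\end{proof}

\end{document}
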